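\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\lcm}{lcm}

\title{A short proof of the dimension bound\\ for positive Markov realizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider an externally positive transfer function with a single positive pole and with pole angles that are rational multiples of $2\pi$. Taghavian and Sj\"olund showed that, under a non-divisibility condition on the denominators of these fractions, it has a positive Markov realization whose dimension is the product of the denominators. We prove this theorem by iterating one polynomial inequality, without computing any coefficients. The same proof allows the least common multiple to replace the product in both the condition and the dimension. In this form, neither can be improved in a statement that depends only on the ordered list of pole angles.
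\end{abstract}

\section{Introduction}\label{sec:intro}
A positive realization represents a transfer function by state-space matrices with no negative entries. Such models are needed when the states stand for amounts of something, such as mass, charge or individuals~\cite{farinabook}. The sign constraint can force the number of states above the order of the transfer function~\cite{tutorial,survey}, and deciding whether a given number of states suffices is computationally hard~\cite{liu}. Explicit upper bounds are therefore useful.

One source of bounds is the Markov form, whose state matrix is a companion matrix. For a system with a non-negative impulse response, a positive realization of this form corresponds to a monic multiple of the denominator with no positive coefficient after the leading one. The existence of such multiples was studied, in the language of linear recursions, by Roitman and Rubinstein~\cite{RR}, whose characterization was corrected in~\cite{BF}. Taghavian and Sj\"olund~\cite{TS} search for these multiples by linear programming. Their main theorem gives an explicit dimension at which the search succeeds, for systems with one positive pole and rational pole angles that obey a non-divisibility condition. Their proof, the only earlier one we know, builds a product of geometric sums, derives a formula for its coefficients, and checks block by block that they decrease.

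In this paper, we show that this analysis of coefficients can be dropped. We keep the geometric sums of~\cite{TS}, but multiply them by the factor $z-1$ of the dominant pole and compare each partial product with a binomial. The induction then takes one chain of inequalities. Geometric sums are a classical tool for controlling the signs of a polynomial multiple; see, \emph{e.g.}, the account of a theorem of Poincar\'e in~\cite{nathanson}. What we add is the binomial comparison, together with the sharp form of the theorem that results from it.

Section~\ref{sec:preliminaries} describes the systems under study, and Section~\ref{sec:Markov} recalls the linear program of~\cite{TS}. The proof is in Section~\ref{sec:realizable}, followed by the improved bound and its sharpness. Section~\ref{sec:4thorder} contains an example, and Section~\ref{sec:conc} concludes.

\section*{Notation}
For positive integers, $m\mid n$ means that $n$ is a multiple of $m$, and $\lcm$ is the least common multiple. All polynomials are real. \emph{Inequalities between polynomials are coefficient-wise}: $F\leq G$ means that $G-F$ has no negative coefficient. Thus $F\leq G$ and $S\geq 0$ imply $FS\leq GS$.

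\section{Preliminaries}\label{sec:preliminaries}
Let
\begin{equation}\label{eqn:H}
H(z)=\frac{B(z)}{A(z)}=\sum_{t\geq 1}h_tz^{-t}
\end{equation}
be a strictly proper scalar transfer function, where $A$ and $B$ are coprime and $A$ is monic of degree $n$. The numbers $h_t$ are its Markov parameters. A realization $H(z)=\mathbf{C}(zI-\mathbf{A})^{-1}\mathbf{B}$ is positive if $\mathbf{A}$, $\mathbf{B}$ and $\mathbf{C}$ have non-negative entries, and $N^\star\geq n$ is the least dimension of such a realization. We work under the standing assumption of~\cite{TS}.

\begin{assumption}\label{ass:H}
The system (\ref{eqn:H}) is externally positive, \emph{i.e.}, $h_t\geq 0$ for all $t\geq 1$. It has a pole at $1$ and no pole of larger magnitude.
\end{assumption}

\subsection{Systems with a single positive pole}
Let $\mathcal{M}$ consist of the systems satisfying Assumption~\ref{ass:H} for which the pole at $1$ is simple and is the only pole in $(0,+\infty)$. Given $H\in\mathcal{M}$, list its poles with non-negative imaginary parts, with multiplicity, as $p_1=1,p_2,\dots,p_{n_p}$, so that the magnitudes $r_k=|p_k|$ satisfy
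\begin{equation}\label{eqn:order}
1=r_1\geq r_2\geq\dots\geq r_{n_p}\geq 0.
\end{equation}
Then
\begin{equation}\label{eqn:factor}
A=(z-1)A_2\cdots A_{n_p},
\end{equation}
where $A_k=z-p_k$ if $p_k$ is real and $A_k=(z-p_k)(z-\bar p_k)$ otherwise. Every real polynomial that vanishes at $p_k$ is divisible by $A_k$.

\section{Positive Markov realizations}\label{sec:Markov}
This section restates the definitions of~\cite{TS} in polynomial notation. For a monic polynomial $Q$ of degree $N-n\geq 0$, write
\begin{equation}\label{eqn:c}
A(z)Q(z)=z^N-c_1z^{N-1}-\dots-c_N.
\end{equation}
Since $AQH$ is a polynomial, $h_{N+j}=\sum_{t=1}^N c_th_{N+j-t}$ for all $j\geq 1$. Hence the matrices
\begin{align*}
\mathbf{A}&=\begin{bmatrix}
0&\cdots&0&c_N\\
1&\cdots&0&c_{N-1}\\
\vdots&\ddots&\vdots&\vdots\\
0&\cdots&1&c_1
\end{bmatrix},\quad
\mathbf{B}=\begin{bmatrix}1\\0\\\vdots\\0\end{bmatrix},\\
\mathbf{C}&=\begin{bmatrix}h_1&h_2&\cdots&h_N\end{bmatrix}
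\end{align*}
satisfy $\mathbf{C}\mathbf{A}^{j}=[\,h_{j+1}\;\cdots\;h_{j+N}\,]$ for $j\geq0$, and so they realize $H$. Under Assumption~\ref{ass:H}, this \emph{Markov realization} is positive exactly when all $c_t\geq 0$. A positive Markov realization of dimension $N$ therefore exists exactly when the problem
\begin{equation}\label{eqn:LP}
\begin{array}{rl}
\textnormal{find} & Q \textnormal{ monic of degree } N-n\\
\textnormal{subject to} & A(z)Q(z)\leq z^N
\end{array}
\end{equation}
is feasible. Written out in the coefficients of $Q$, this is the linear program of~\cite{TS}.

\section{Systems that admit positive Markov realizations}\label{sec:realizable}
We now state and prove the main theorem of~\cite{TS}. Poles of equal magnitude and poles at the origin are allowed.

\begin{theorem}[{\cite[Theorem~1]{TS}}]\label{thm:main}
Let $H\in\mathcal{M}$, and suppose that its poles with non-negative imaginary parts, ordered as in (\ref{eqn:order}), are
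\begin{equation}\label{eqn:poles}
p_k=r_k\exp(i2\pi l_k/m_k),\quad k=1,\dots,n_p,
\end{equation}
where $l_1=0$, $m_1=1$, and $l_k<m_k$ are coprime positive integers for $k\geq 2$. If
\begin{equation}\label{eqn:prod}
m_k\nmid m_1m_2\cdots m_{k-1},\quad k=2,\dots,n_p,
\end{equation}
then (\ref{eqn:LP}) is feasible with $N=m_1m_2\cdots m_{n_p}$.
\end{theorem}

\begin{proof}
Put $\mu_k=m_1\cdots m_k$ and, for $k\geq 2$,
$$
S_k(z)=\frac{z^{\mu_k}-r_k^{\mu_k}}{z^{\mu_{k-1}}-r_k^{\mu_{k-1}}}.
$$
As $\mu_{k-1}\mid\mu_k$, this is a finite geometric sum, so $S_k$ is a monic polynomial with $S_k\geq 0$. It vanishes at $p_k$. Indeed, if $r_k>0$, then $p_k^{\mu}=r_k^{\mu}$ exactly when $m_k\mid\mu$, so $p_k$ is a root of the numerator and, by (\ref{eqn:prod}), not of the denominator. If $r_k=0$, then $S_k$ is a positive power of $z$. Thus $A_k$ divides $S_k$.

The product $F_k=(z-1)S_2\cdots S_k$ is monic of degree $\mu_k$, and
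\begin{equation}\label{eqn:key}
F_k\leq z^{\mu_k}-r_k^{\mu_k}.
\end{equation}
For $k=1$, both sides are $z-1$. For $k\geq 2$, induction, $S_k\geq 0$ and $r_{k-1}\geq r_k$ give
\begin{align*}
F_k=F_{k-1}S_k&\leq\big(z^{\mu_{k-1}}-r_{k-1}^{\mu_{k-1}}\big)S_k\\
&\leq\big(z^{\mu_{k-1}}-r_{k}^{\mu_{k-1}}\big)S_k=z^{\mu_k}-r_k^{\mu_k}.
\end{align*}
In particular, $F_{n_p}\leq z^N$. By (\ref{eqn:factor}), $A$ divides $F_{n_p}$, so $Q=F_{n_p}/A$ solves (\ref{eqn:LP}).
\end{proof}

The solution $Q$ is the one found in~\cite{TS}, and the difference lies in its verification. There, a lemma first removes the factor $z-1$ and reduces the claim to showing that the coefficients of $S_2\cdots S_{n_p}$ are non-negative and decreasing. Each coefficient is then expressed through the quotient and remainder of its index. Monotonicity is checked inside blocks and, separately, between blocks, where a lower estimate of a product of powers of the $r_j$ is needed. Inequality (\ref{eqn:key}) replaces all of these steps. It works because $S_k$ turns one binomial into the next, so only two terms ever have to be tracked.

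The proof also gives a smaller dimension under a weaker hypothesis. Define
$$
\lambda_k=\lcm(m_1,\dots,m_k).
$$

\begin{corollary}\label{cor:lcm}
Let $H\in\mathcal{M}$ have poles as in Theorem~\ref{thm:main}, and assume in place of (\ref{eqn:prod}) that
\begin{equation}\label{eqn:lcm}
m_k\nmid\lambda_{k-1},\quad k=2,\dots,n_p.
\end{equation}
Then (\ref{eqn:LP}) is feasible with every $N\geq\lambda_{n_p}$.
\end{corollary}

\begin{proof}
The only properties of the integers $\mu_k$ used above are $\mu_1=1$ and
$$
\mu_{k-1}\mid\mu_k,\quad m_k\mid\mu_k,\quad m_k\nmid\mu_{k-1}\quad(k\geq2),
$$
which also force $\mu_k>\mu_{k-1}$. The integers $\lambda_k$ have these properties, so the same proof yields a solution $Q$ in dimension $\lambda_{n_p}$. For larger $N$, take $z^{N-\lambda_{n_p}}Q$.
\end{proof}

\subsection{Sharpness}\label{sec:sharp}
Corollary~\ref{cor:lcm} uses the magnitudes only to order the poles. The next proposition shows that no stronger result of this kind is possible. It is not needed for Theorem~\ref{thm:main}. Its proof is the standard periodicity argument of Perron--Frobenius theory, applied to a recursion with non-negative coefficients; compare~\cite{tutorial,RR,BF}.

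\begin{proposition}\label{prop:sharp}
Let $l_1=0$, $m_1=1$, and fix reduced fractions $l_k/m_k\in(0,1/2]$ for $k=2,\dots,n_p$. There are positive magnitudes satisfying (\ref{eqn:order}) and a system $H\in\mathcal{M}$ with the pole list (\ref{eqn:poles}) such that:
\begin{itemize}
\item[1.] if (\ref{eqn:lcm}) holds, (\ref{eqn:LP}) is infeasible for all $N<\lambda_{n_p}$;
\item[2.] if (\ref{eqn:lcm}) fails, (\ref{eqn:LP}) is infeasible for all $N$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $s\leq n_p$ be the largest index such that $m_k\nmid\lambda_{k-1}$ for all $2\leq k\leq s$. Then $m_1,\dots,m_s$ are distinct. Set $r_1=\dots=r_s=1$ and, if $s<n_p$, choose $1>r_{s+1}>\dots>r_{n_p}>0$. The points $p_k$ are then distinct. Let $\mathcal{P}$ be the set of these points and their conjugates, let $n=|\mathcal{P}|$, and take
$$
H(z)=\frac{n}{z-1}+\sum_{p\in\mathcal{P},\,p\neq 1}\frac{1}{z-p}.
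$$
This system is real and has $h_t\geq n-(n-1)>0$. Its poles are simple and form the set $\mathcal{P}$, so $H\in\mathcal{M}$.

Suppose that (\ref{eqn:LP}) is feasible with $N$. Evaluating (\ref{eqn:c}) at the poles gives
\begin{equation}\label{eqn:average}
\sum_{t=1}^N c_tp_k^{-t}=1,\quad k=1,\dots,n_p,
\end{equation}
with all $c_t\geq 0$. For $k=1$, this says $\sum_t c_t=1$. For $k\leq s$, it then expresses $1$ as a convex combination of points on the unit circle, so $p_k^{-t}=1$ whenever $c_t>0$. Hence $c_t>0$ implies $\lambda_s\mid t$.

If (\ref{eqn:lcm}) holds, then $s=n_p$, and $N\geq\lambda_{n_p}$ because some $c_t$ is positive. If (\ref{eqn:lcm}) fails, then $s<n_p$ and $m_{s+1}\mid\lambda_s$. Now (\ref{eqn:average}) with $k=s+1$ reads
$$
1=\sum_{t=1}^N c_tr_{s+1}^{-t}>\sum_{t=1}^N c_t=1,
$$
a contradiction.
\end{proof}

Proposition~\ref{prop:sharp} concerns Markov realizations and the worst choice of magnitudes. Other magnitudes, or realizations of another form, may require fewer states.

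\section{A fourth-order example}\label{sec:4thorder}
Let $H\in\mathcal{M}$ have the four poles $1$, $-r_2$ and $\pm ir_3$, where $1\geq r_2\geq r_3>0$. Here $(m_1,m_2,m_3)=(1,2,4)$, so Theorem~\ref{thm:main} gives $N=8$, whereas Corollary~\ref{cor:lcm} gives $N=4$. With $\mu_k=\lambda_k$, we have $S_2=z+r_2$ and $S_3=z^2+r_3^2$, and the whole induction reads
\begin{align*}
A&=(z-1)(z+r_2)(z^2+r_3^2)\\
&\leq(z^2-r_2^2)(z^2+r_3^2)\leq z^4-r_3^4.
\end{align*}
Since $N=n$, this Markov realization is minimal among all positive realizations, \emph{i.e.}, $N^\star=4$.

Next, let $H\in\mathcal{M}$ have in addition the two poles $r_4\exp(\pm i\pi/4)$, where $0<r_4\leq r_3$. Then $m_4=8$ divides $m_1m_2m_3=8$, and Theorem~\ref{thm:main} does not apply. However, $m_4$ does not divide $\lambda_3=4$, so Corollary~\ref{cor:lcm} provides a positive Markov realization of dimension $8$.

\section{Conclusion}\label{sec:conc}
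The dimension bound of Taghavian and Sj\"olund follows from the formula for a geometric sum and the comparison (\ref{eqn:key}). For systems in $\mathcal{M}$ with rational pole angles satisfying (\ref{eqn:lcm}), the same argument lowers the dimension from the product of the denominators to their least common multiple (Corollary~\ref{cor:lcm}). Any further improvement for Markov realizations must use more information than the ordered list of pole angles (Proposition~\ref{prop:sharp}).

\begin{thebibliography}{9}
\bibitem{farinabook}
L.~Farina and S.~Rinaldi, \emph{Positive Linear Systems: Theory and Applications}. Wiley, 2000.

\bibitem{tutorial}
L.~Benvenuti and L.~Farina, ``A tutorial on the positive realization problem,'' \emph{IEEE Trans. Automat. Control}, vol.~49, no.~5, pp.~651--664, 2004.

\bibitem{survey}
L.~Benvenuti, ``Minimal positive realizations: A survey,'' \emph{Automatica}, vol.~143, art.~110422, 2022.

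\bibitem{liu}
Z.~Liu, ``The complexity of minimal positive realization,'' arXiv:2610.27962, 2026.

\bibitem{RR}
M.~Roitman and Z.~Rubinstein, ``On linear recursions with nonnegative coefficients,'' \emph{Linear Algebra Appl.}, vol.~167, pp.~151--155, 1992.

\bibitem{BF}
L.~Benvenuti and L.~Farina, ``Revisiting the linear recursions with nonnegative coefficients problem,'' \emph{Linear Algebra Appl.}, vol.~535, pp.~191--194, 2017.

\bibitem{TS}
H.~Taghavian and J.~Sj\"olund, ``Minimal positive Markov realizations,'' arXiv:2502.21102, 2025.

\bibitem{nathanson}
M.~B. Nathanson, ``Descartes's `Rule of Signs' and Poincar\'e's Positivstellensatz,'' arXiv:2209.15599, 2022.
\end{thebibliography}
\end{document}
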